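# Fair Participation without Group Labels via Flat Charges

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that equalize participation across groups assume that the policy maker can watch each group respond. We show that, in the participation model of Raab et al. (2024), this information can be extracted from the total headcount. Our firm mixes finitely many base policies, may add a flat charge that worsens every group's loss equally, and observes one bit per visitor: whether the visitor took part. The number of groups, their losses, and their monotone, Lipschitz, memoryless responses are unknown. Provided that the groups have distinct loss vectors and that each participates under some base policy, we recover the loss and turnout of every group under every policy. For groups of equal size, we then compete with the global optimum of the variance-constrained participation problem, with cumulative regret plus fairness violation $\tilde O(T^{2/3})$. Up to logarithms, this rate is optimal even for a firm that sees group labels. The leading constant is polynomial in the problem parameters when the loss vectors are affinely independent and well conditioned. In the worst case it must be exponential in the number of groups. Without the charge, worst-case cost is linear in $T$ already for two groups.

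## Introduction

A service that works poorly for some group tends to lose that group's members. The firm may never notice, because those who stay away leave no records and those who remain seldom report their demographics. Long-term fairness is therefore a problem of measurement as well as one of optimization.

Raab et al. (2024) formulate the optimization problem. Each group $g$ participates at a rate $\rho_g$ that is an unknown monotone function of its average loss $\ell_g$, and the firm seeks to

$$
\text{minimize}\quad \frac1k\sum_{g=1}^k \ell_g\rho_g
\qquad\text{subject to}\qquad \operatorname*{Var}_g[\rho_g]\le \nu . \tag{1}
$$

Their method receives exact gradients of the objective and the disparity, and its guarantee is local and asymptotic. They identify noisy feedback, sample efficiency and cumulative violations as remaining concerns. Estimating the disparity from experiments also appears to require knowing who belongs to which group.

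Consider a speech recognition service whose users have several accents. The firm does not know how many accents matter, how well its models serve each, or how tolerant each community is of errors. It can vary its mixture of models, impose the same delay on everybody, and count its users. Can it solve Problem 1?

We show that it can. We call the common delay a **flat charge**. Throughout, the firm mixes finitely many base policies, and responses are memoryless, monotone, Lipschitz, and zero when the service has no net value. We require that no two groups have the same loss under all base policies, and that each group participates under at least one. Our results are as follows.

- **Headcounts reveal the groups** (Theorem 1). From $\tilde O(\epsilon^{-3})$ single-bit observations, the firm learns the number of groups, and the loss and turnout of each group under every policy to within $\epsilon$.
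- **Labels do not improve the minimax exponent** (Theorems 2 and 3). For groups of equal size, cumulative excess loss over the *global* optimum of Problem 1, plus cumulative fairness violation, is $\tilde O(T^{2/3})$. For every $\nu>0$, a firm that sees all labels still pays $\Omega(T^{2/3})$ in the worst case. The upper bound is statistical: its algorithm solves nonconvex problems on an estimated model.
- **Missing labels are paid for in the constant** (Corollary 1 and Theorem 4). The constant is polynomial for well-conditioned, affinely independent loss vectors. For $k$ collinear loss vectors it can be necessary to pay $2^{\Omega(k)}$.
- **The charge cannot be dropped** (Proposition 1). Without it, two groups suffice to force linear cost.

The reason is that a change of policy moves each group's loss at a rate particular to that group, while the charge moves all losses at the same rate. Differentiating the headcount in the policy and integrating it over the charge cancels the unknown slopes of the responses and leaves the moments of the hidden losses. Once the losses are known, a signed combination of headcounts cancels all groups but one. We split this combination across scales, so that the many fine measurements are taken close to a good policy and cost little.

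## Related Work

Hashimoto et al. (2018) introduced fairness without demographics under user retention. They minimize a distributionally robust upper bound on the worst group loss, and note that the bound can be loose. Duchi, Hashimoto, and Namkoong (2020) refine this approach for covariate shifts, and Dai, Haghtalab, and Zhao (2024) treat groups that are components of a mixture from a given class. Kallus, Mao, and Zhou (2022) show that disparities are generally not identified from observational data with proxies for group membership. These works do not estimate the participation rates of hidden groups.

Zhang et al. (2019) and Dean et al. (2022) study the dynamics of participation. Problem 1 is a constrained instance of performative prediction (Perdomo et al. 2020). Regret bounds in related settings are given by Jagadeesan, Zrnic, and Mendler-Dünner (2022), Yan and Cao (2023), and Yin et al. (2023). There the objective and any constraint are known or can be evaluated from feedback on the deployed policy. Here neither can be.

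Mathematically, the headcount is the demand function of a random-coefficients binary choice model (Ichimura and Thompson 1998; Gautier and Kitamura 2013). Identification from limited variation is studied by Fox et al. (2012), Allen and Rehbeck (2020), and Gaillac and Gautier (2021). Trading derivatives in a slope for integrals in an intercept is a classical device for the Radon transform (see Strichartz 1982), and Lemma 1 is a sampling version of it.

The closest learning result is due to Liu (2025), who recovers sums of ridge functions with pairwise separated directions from polynomially many queries placed anywhere in Euclidean space. Our queries must be deployable policies. Theorem 4 shows that this restriction rules out a polynomial bound under pairwise separation alone.

We also use the spectral method of moments (Anandkumar, Hsu, and Kakade 2012), one-sided reproducing formulas (Rychkov 1999), localization by vanishing moments (Olson and DeStefano 1994), and optimism (Auer, Cesa-Bianchi, and Fischer 2002). Our main technical contribution is Lemma 3. It isolates one hidden group using deployments arbitrarily close to a given one, including one on the boundary of the policy set, with weights that stay bounded as the distance shrinks.

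## Setting

The firm has $n$ base policies. The population consists of $k$ groups with shares $\pi_g>0$ that sum to one. Group $g$ has a **profile** $u_g\in[0,1]^n$, where $u_{gi}$ is its average quality of service, such as accuracy, under base policy $i$.

A **deployment** is a pair $d=(\theta,c)$ with $\theta\in\mathbb R^n_{\ge0}$, $\sum_i\theta_i\le1$ and $c\ge0$. Each request is served by policy $i$ with probability $\theta_i$ and is otherwise left unserved. Everybody bears the charge $c$. The net quality and participation rate of group $g$ are

$$
q_g(d)=\langle u_g,\theta\rangle-c,\qquad \rho_g(d)=f_g(q_g(d)).
$$

The loss in Problem 1 is $\ell_g=-q_g$. Raab et al. (2024) use a convex hull of base policies in their experiments, and their Pareto-closure assumption allows arbitrary increases of the loss vector. We need only equal increases, which require no labels.

Write $\varphi_g=\pi_gf_g$ for the **turnout** of group $g$. In round $t$ the firm chooses $d^t$, a fresh visitor arrives, and the firm observes only a bit $Y^t$ with conditional mean $N(d^t)$, where

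$$
N(d)=\sum_{g=1}^k\varphi_g(q_g(d)).
$$

The firm does not know $k$, $\pi_g$, $u_g$ or $f_g$.

**Assumption 1** (Responses). *Each $f_g:\mathbb R\to[0,1]$ is nondecreasing, vanishes on $(-\infty,0]$, and is $L$-Lipschitz, where $L\ge1$.*

Responses may differ between groups and need not be concave or differentiable.

**Assumption 2** (Visibility). *There are $r\in(0,1/2]$ and $\alpha>0$ such that $\max_i\varphi_g((1-r)u_{gi})\ge\alpha$ for every $g$.*

By continuity, this holds for some $r$ and $\alpha$ whenever each group participates at a positive rate under some base policy. The firm need not know which one. Note that $k\le1/\alpha$.

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**Assumption 3** (Distinct Groups). *There are $D\ge1$ and $S\ge1$ such that, for every $g$, some polynomial $p_g$ on $\mathbb R^n$ has degree at most $D$, $\|p_g\|_1\le S$, and $p_g(u_h)=\mathbf 1\{g=h\}$ for all $h$.*

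This is a quantitative way to say that the profiles differ. If $k\geq2$ profiles are pairwise $\Delta$ apart in the maximum norm, products of linear factors give $D=k-1$ and $S=(2/\Delta)^{k-1}$. Distinctness is necessary for recovery, since two groups with the same profile enter $N$ only through the sum of their turnouts.

Each $p_g$ is $DS$-Lipschitz on $[0,1]^n$ in the maximum norm. In particular,

$$
\|u_g-u_h\|_\infty\ge 1/(DS)\qquad(g\ne h). \tag{2}
$$

Our algorithms are given the bounds $L,r,\alpha,D,S$; Corollary 2 dispenses with them. We write

$$
\Gamma=\Big((2n/r)^D\,SL/\alpha\Big)^{C},
$$

where $C$ is an absolute constant that may increase from line to line.

### Fair Participation

Problem 1 weights the groups equally, so whenever we discuss it we take $\pi_g=1/k$. Some convention is needed, because even labelled counts of participants reveal only the products $\pi_g\rho_g$. For $\nu\ge0$, define

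$$
\mathcal L(d)=-\frac1k\sum_g q_g(d)\rho_g(d),\qquad
\mathcal H(d)=\operatorname*{Var}_g[\rho_g(d)]-\nu .
$$

Let $d^\star$ minimize $\mathcal L$ subject to $\mathcal H\le0$, with value $\mathcal L^\star$. A minimizer exists because $\theta=0$ is feasible and all charges $c\ge1$ are equivalent. We measure performance by

$$
\operatorname{cost}(d)=(\mathcal L(d)-\mathcal L^\star)_++(\mathcal H(d))_+,
\qquad C_T=\sum_{t=1}^T\operatorname{cost}(d^t).
$$

Thus gains in one round cannot offset violations in another.

A round costs at most $2$. On $[0,1]^k$ the variance is $1$-Lipschitz in the maximum norm, since the standard deviation is $1$-Lipschitz and at most $1/2$. Also, $q\mapsto qf_g(q)$ is $2L$-Lipschitz on $(-\infty,1]$. Hence

$$
|\operatorname{cost}(d)-\operatorname{cost}(d')|\le 3L\max_g|q_g(d)-q_g(d')|. \tag{3}
$$

### A Failure Mode of Charge-Free Policies

Consider the **prediction example**. Each visitor has a binary outcome, the two base policies always predict $1$ and always predict $0$, and quality is accuracy. A group whose outcome is $1$ with probability $\frac12+x_g$ has profile $(\frac12+x_g,\frac12-x_g)$. Its net quality is

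$$
q_g=\bar q+vx_g,\qquad \bar q=\tfrac12(\theta_1+\theta_2)-c,\qquad v=\theta_1-\theta_2 .
$$

Suppose that the firm also sees the outcome of each participant. With equal shares, the law of its observation is determined by the two numbers

$$
\frac1k\sum_g f_g(\bar q+vx_g)\big(\tfrac12\pm x_g\big). \tag{4}
$$

**Proposition 1.** *Let $0\le\nu\le10^{-3}$. There are two populations, each of two equal groups satisfying Assumptions 1 to 3 with $D=1$, such that every algorithm that always sets $c=0$ has $\mathbb E\,C_T\ge T/1000$ on one of them. This holds even if participants' outcomes are observed and $\mathcal L^\star$ is taken over charge-free deployments.*

*Proof.* Use the prediction example with $f_g(q)=\lambda_gq$ on $[0,1]$, and set

$$
\mathrm A:\ x=(\tfrac15,-\tfrac15),\ \lambda=(\tfrac12,\tfrac12);\qquad
\mathrm B:\ x=(-\tfrac1{10},\tfrac25),\ \lambda=(\tfrac45,\tfrac15).
$$

In both populations, $\sum_g\lambda_gx_g^j$ equals $1,0,\frac1{25}$ for $j=0,1,2$. When $c=0$, all qualities lie in $[0,1]$, so the numbers (4) agree. The deployments therefore have the same law in A and B.

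When $c=0$ we also have $|v|\le2\bar q$. In A, the policy $\theta=(\frac12,\frac12)$ has variance zero and loss $-\frac18$, while in general $-\mathcal L=\frac12(\bar q^2+v^2/25)\le0.58\,\bar q^2$. So a deployment with $\bar q\le0.4$ costs at least $0.03$ in A.

In B, $\rho_1-\rho_2=0.6\,\bar q-0.16\,v\ge0.28\,\bar q$. So a deployment with $\bar q>0.4$ has variance above $0.003$ and costs at least $0.002$. The two expected cumulative costs sum to at least $T/500$. □

## Algorithm and Recovery of Groups

Our first method, **Headcount Group Recovery** (HGR), estimates the profiles and then measures the turnout curves one group at a time. Given estimates $\hat u_g$, write $\hat q_g(d)=\langle\hat u_g,\theta\rangle-c$.

**Theorem 1** (Recovery). *Subject to Assumptions 1 to 3, let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, HGR stops within*

$$
\Gamma\,\epsilon^{-3}\log^3\frac{2}{\epsilon\delta}
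$$

*rounds and outputs $k$, vectors $\hat u_g$ and functions $\hat\varphi_g$ with the following property. After renumbering the groups, for every $g$ and every deployment $d$,*

$$
\|\hat u_g-u_g\|_\infty\le\epsilon,\qquad
\big|\hat\varphi_g(\hat q_g(d))-\pi_g\rho_g(d)\big|\le\epsilon .
$$

Apart from sampling and weighted averaging, HGR computes only symmetric eigendecompositions and linear programs of size at most $\Gamma$. We develop the algorithm together with its proof. If a step cannot be carried out, which happens only on a failure event accounted for below, the algorithm may behave arbitrarily.

### Probing the Headcount

For a bounded measurable function $\varphi$ that vanishes on $(-\infty,0]$, set $\varphi^{[0]}=\varphi$ and

$$
\varphi^{[j]}(y)=\int_0^\infty\frac{c^{j-1}}{(j-1)!}\,\varphi(y-c)\,dc\qquad(j\ge1).
$$

If $\varphi$ is continuous, then $\varphi^{[j]}$ is $j$ times continuously differentiable, with $j$-th derivative $\varphi$.

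Fix $m=2D+1$. Given a scale $s\in(0,1)$ and a multi-index $\gamma\in\mathbb Z_{\ge0}^n$ with $|\gamma|\le m$, a **probe of type $\gamma$** is the following random pair $(w,\xi)$. Let $\beta=s/(nm)$. Each coordinate $w_i$ is a sum of $m$ terms, and all terms are independent. Of these, $\gamma_i$ are fair coins with values in $\{0,\beta\}$, and the rest are uniform on $[0,\beta]$. Each coin contributes a factor to $\xi$, namely $2/\beta$ if it equals $\beta$ and $-2/\beta$ otherwise. Thus

$$
w\ge0,\qquad \sum_iw_i\le s,\qquad |\xi|=(2nm/s)^{|\gamma|}.
$$

We write $\mathbb E_\gamma$ for expectation over this probe, and $a^\gamma=\prod_ia_i^{\gamma_i}$.

**Lemma 1.** *Let $\varphi$ be bounded, continuous and zero on $(-\infty,0]$. For all $x\in\mathbb R$ and $a\in\mathbb R^n$,*

$$
\mathbb E_\gamma\big[\xi\,\varphi^{[|\gamma|]}(x+\langle a,w\rangle)\big]
=a^\gamma\,\mathbb E_0\big[\varphi(x+\langle a,w\rangle)\big].
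$$

*Proof.* Averaging a continuously differentiable function $F$ over one coin, with its factor, gives $(F(\beta)-F(0))/\beta$. This is the mean of $F'$ over $[0,\beta]$. Doing so for each coin gives $\mathbb E_\gamma[\xi F(w)]=\mathbb E_0[\partial^\gamma F(w)]$ for every $F\in C^{|\gamma|}(\mathbb R^n)$. Take $F(w)=\varphi^{[|\gamma|]}(x+\langle a,w\rangle)$. □

The last expectation in Lemma 1 does not depend on $\gamma$. An unknown response therefore contributes the same weight to every moment.

### Learning the Profiles

**Lemma 2.** *For $\eta,\delta\in(0,1)$, there is a procedure that uses $\Gamma\eta^{-2}\log(2/\delta)$ rounds and, with probability at least $1-\delta$, finds $k$ and vectors $\hat u_g\in[0,1]^n$ with $\|\hat u_g-u_g\|_\infty\le\eta$, up to renumbering.*

*Proof.* **Moments.** Fix $\gamma$ with $j=|\gamma|\le m$. Draw $i$ uniformly from $[n]$ and a probe of type $\gamma$ at scale $r$, and set $\theta=(1-r)e_i+w$.

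If $j=0$, deploy $(\theta,0)$ and record $Y$. Otherwise draw $c$ uniformly from $[0,1]$, deploy $(\theta,c)$, and record $Y\xi c^{j-1}/(j-1)!$. The record has absolute value at most $m e^m(2n/r)^m\le\Gamma$. Since qualities never exceed $1$, integrating over $c\in[0,1]$ produces $\varphi_g^{[j]}$. By Lemma 1, the mean of the record is

$$
\sum_g\omega_gu_g^\gamma,\qquad
\omega_g=\frac1n\sum_i\mathbb E_0\,\varphi_g\big((1-r)u_{gi}+\langle u_g,w\rangle\big)\ge\frac\alpha n .
$$

The inequality uses monotonicity and Assumption 2.

Let $V$ be the matrix with columns $\sqrt{\omega_g}\,(u_g^\gamma)_{|\gamma|\le D}$, and let $U_i=\operatorname{diag}(u_{1i},\dots,u_{ki})$. The entries of

$$
M_0=VV^\top,\qquad M_i=VU_iV^\top\quad(i\in[n])
$$

are among the moments above. Put

$$
\lambda=\frac{\alpha^2}{nS^2},\qquad \tau=\frac{\alpha^2}{DS},\qquad \zeta=\frac{\eta\tau}{32n}.
$$

There are at most $(n+1)^m$ moments, and the matrices have at most $(n+1)^D$ rows. By Hoeffding's inequality, $\Gamma\eta^{-2}\log(2/\delta)$ rounds give symmetric estimates with $\|\hat M_i-M_i\|\le\zeta\lambda/2$ in operator norm for $0\le i\le n$, with probability at least $1-\delta/2$. Assume this event.

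**The number of groups.** Let $P$ have the coefficient vectors of the $p_g$ as rows. Then $PV=\operatorname{diag}(\sqrt{\omega_g})$ and $\|P\|^2\le kS^2$. Hence $M_0$ has rank $k$, and its nonzero eigenvalues are at least $\alpha/(nkS^2)\ge\lambda$. By Weyl's inequality, exactly $k$ eigenvalues of $\hat M_0$ exceed $\lambda/2$. This determines $k$.

Rescale the corresponding eigenvectors to obtain a matrix $W$ with $W^\top\hat M_0W=I_k$ and $\|W\|^2\le2/\lambda$. The square matrix $Q=W^\top V$ satisfies $\|QQ^\top-I_k\|\le\zeta$. By its singular value decomposition, $\|Q-O\|\le\zeta$ for some orthogonal $O$, whose columns we call $o_g$. The computable matrices $A_i=W^\top\hat M_iW$ then satisfy

$$
\|A_i-OU_iO^\top\|\le\zeta+\zeta(2+\zeta)\le4\zeta .
$$

**The profiles.** Draw $v$ uniformly from $[-1,1]^n$ and form $A_v=\sum_iv_iA_i$. This matrix is within $4n\zeta\le\tau/8$ of $O\operatorname{diag}(\langle v,u_g\rangle)O^\top$. By (2), a given pair of the numbers $\langle v,u_g\rangle$ is closer than $\tau$ with probability at most $\tau DS=\alpha^2$. There are at most $1/(2\alpha^2)$ pairs. So, with probability at least $1/2$, the eigenvalues of $A_v$ are at least $3\tau/4$ apart. Redraw $v$ until they are. With probability at least $1-\delta/2$, this takes at most $\lceil\log_2(2/\delta)\rceil$ draws.

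By Weyl's inequality, we can number the unit eigenvectors $\hat o_g$ of $A_v$ so that the eigenvalue of $\hat o_g$ is within $\tau/8$ of $\langle v,u_g\rangle$. All other eigenvalues are at least $\tau/2$ from $\langle v,u_g\rangle$. Expanding the inequality $\|(A_v-\langle v,u_g\rangle I_k)o_g\|\le4n\zeta$ in this eigenbasis gives

$$
1-\langle\hat o_g,o_g\rangle^2\le(8n\zeta/\tau)^2=\eta^2/16 .
$$

Let $\hat u_{gi}$ be $\hat o_g^\top A_i\hat o_g$, clipped to $[0,1]$. It is within $4\zeta$ of $\sum_h\langle\hat o_g,o_h\rangle^2u_{hi}$, and hence within $4\zeta+\eta^2/16\le\eta$ of $u_{gi}$. □

### Isolating One Group

Suppose from now on that Lemma 2 has succeeded with $\eta\le\alpha/(2DS)$. The matrix $G=(p_g(\hat u_h))_{g,h}$ differs from the identity by at most $kDS\eta\le1/2$ in the maximum absolute row sum norm. The polynomials $\hat p_g=\sum_h(G^{-1})_{gh}p_h$ therefore satisfy

$$
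\deg\hat p_g\le D,\qquad \|\hat p_g\|_1\le2S,\qquad \hat p_g(\hat u_h)=\mathbf 1\{g=h\}.
$$

The firm finds polynomials with these three properties by linear programming.

Next we decompose a turnout curve into scales. With $P_j$ the Legendre polynomials, define

$$
\mu(x)=\mathbf 1\{2\le x<4\}\sum_{j<D}\frac{2j+1}2P_j(-3)P_j(x-3).
$$

By orthogonality, $\int\mu(x)p(x)\,dx=p(0)$ for every polynomial $p$ of degree less than $D$. The standard bounds $|P_j|\le1$ on $[-1,1]$ and $|P_j(-3)|\le6^j$ give $|\mu|\le12^D/2$, so $\int|\mu|\le12^D$. Set

$$
\mu_s(x)=\mu(x/s)/s,\qquad \chi_s=\mu_s-\mu_{2s}.
$$

The function $\chi_s$ is supported in $[2s,8s]$ and is orthogonal to polynomials of degree less than $D$. Consequently, for $0\le j\le D$,

$$
\operatorname{supp}\chi_s^{[j]}\subseteq[2s,8s],\qquad
|\chi_s^{[j]}|\le\frac{12^D}{s}\cdot\frac{(6s)^j}{j!}. \tag{5}
$$

Over the scales $s=2^{-J},2^{-J+1},\dots,1/4$, the functions $\chi_s$ sum to $\mu_{2^{-J}}-\mu_{1/2}$. For $y\le1$ we have $(\mu_{1/2}*\varphi_g)(y)=0$, because $\mu_{1/2}$ is supported in $[1,2]$. Since $\int\mu=1$ and $\varphi_g$ is $L$-Lipschitz,

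$$
\Big|\varphi_g(y)-\sum_s(\chi_s*\varphi_g)(y)\Big|\le4\cdot12^DL\,2^{-J}\qquad(y\le1). \tag{6}
$$

It remains to measure each term of this sum. A **cell** is a dyadic interval $I=(y_0,y_0+s]\subseteq(0,1]$ with $s\le1/4$. An **anchor** for $(g,I)$ is any deployment $d^0=(\theta^0,c^0)$ with $\hat q_g(d^0)\in I$. Expand

$$
\hat p_g(\hat u_g+a)=\sum_{|\gamma|\le D}b_\gamma a^\gamma,\qquad \|b\|_1\le2^{D+1}S .
$$

A **local experiment** for $(g,I)$ with anchor $d^0$ takes one round:

1. Draw $\gamma$ with probability $|b_\gamma|/\|b\|_1$, and then a probe $(w,\xi)$ of type $\gamma$ at scale $s$. Independently, draw $z$ uniformly from $[y_0-8s,\,y_0-s]$.
2. Deploy $\theta=(1-s)\theta^0+w$ with the charge $c=\langle\hat u_g,\theta\rangle-z$, and observe $Y$.
3. For $y\in I$, record
$$
Z(y)=Y\cdot\|b\|_1\operatorname{sign}(b_\gamma)\cdot\xi\cdot7s\,\chi_s^{[|\gamma|]}(y-z).
$$

The charge holds the estimated net quality of group $g$ at $z$, so that only the other groups feel the probe. Let $B=14S(288n)^De^m$, which is at most $\Gamma$ and does not depend on $s$.

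**Lemma 3** (Local Isolation). *The deployment in a local experiment is valid, and it gives every group a net quality within $11s$ of its net quality under $d^0$. For every $y\in I$,*

$$
|Z(y)|\le B,\qquad \big|\mathbb E\,Z(y)-(\chi_s*\varphi_g)(y)\big|\le BL\eta .
$$

*Proof.* We have $\theta\ge0$ and $\sum_i\theta_i\le1$. For every $u\in[0,1]^n$, $|\langle u,\theta-\theta^0\rangle|\le s$. Also $\hat q_g(d^0)-z\in[s,9s]$. Therefore

$$
c-c^0=\langle\hat u_g,\theta-\theta^0\rangle+\hat q_g(d^0)-z\in[0,10s].
$$

This proves the first sentence. By (5), with $j=|\gamma|$, the multiplier of $Y$ has absolute value at most

$$
2^{D+1}S\Big(\frac{2nm}{s}\Big)^j\cdot7\cdot12^D\,\frac{(6s)^j}{j!}
=14S\,24^D\,\frac{(12nm)^j}{j!}\le B .
$$

Define $\hat N(d)=\sum_h\varphi_h(\hat q_h(d))$. Since the shares sum to one, $|\hat N-N|\le L\eta$. Replacing the conditional mean $N$ of $Y$ by $\hat N$ therefore changes $\mathbb E\,Z(y)$ by at most $BL\eta$. We compute the mean after this replacement.

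In the experiment,

$$
\hat q_h=z+x_h+\langle a_h,w\rangle,\qquad a_h=\hat u_h-\hat u_g,\qquad x_h=(1-s)\langle a_h,\theta^0\rangle .
$$

By (5), the range of $z$ contains the support of $z\mapsto\chi_s^{[j]}(y-z)$. The mean is thus

$$
\sum_h\sum_\gamma b_\gamma\,\mathbb E_\gamma\Big[\xi\int_{\mathbb R}\chi_s^{[|\gamma|]}(y-z)\,\varphi_h\big(z+x_h+\langle a_h,w\rangle\big)\,dz\Big].
$$

Both $\chi_s$ and $\varphi_h$ vanish on $(-\infty,0]$, so Fubini's theorem gives $\chi_s^{[j]}*\varphi_h=\chi_s*\varphi_h^{[j]}$. Lemma 1 then turns the mean into

$$
\sum_h\Big(\sum_\gamma b_\gamma a_h^\gamma\Big)\int_{\mathbb R}\chi_s(y-z)\,\mathbb E_0\,\varphi_h\big(z+x_h+\langle a_h,w\rangle\big)\,dz .
$$

The factor in parentheses is $\hat p_g(\hat u_h)$, so only $h=g$ remains. For that term $a_g=0$ and $x_g=0$, and the integral equals $(\chi_s*\varphi_g)(y)$. □

### Assembling the Turnout Curves

For an accuracy $\epsilon$ and a failure probability $\delta$, set

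$$
J=\Big\lceil\log_2\frac{20\cdot12^DL}{\epsilon}\Big\rceil,\qquad
\eta(\epsilon)=\frac{\alpha\epsilon}{4JBL},\qquad
R=\Big\lceil\frac{32J^2B^2}{\epsilon^2}\ln\frac{2kJ2^J}{\delta}\Big\rceil . \tag{7}
$$

Since $B\ge DS$, we have $\eta(\epsilon)\le\alpha/(2DS)$. A **batch** for $(g,I)$ consists of $R$ independent local experiments with a common anchor. We use cells of lengths $2^{-J},\dots,1/4$.

For $y\le0$, set $\hat\varphi_g(y)=0$. For $y\in(0,1]$, let $y'$ be the right endpoint of the shortest cell that contains $y$. It lies in every cell that contains $y$. Once the batches of group $g$ for all these cells have been run, define $\hat\varphi_g(y)$ as the sum of their averages of $Z(y')$. Call a deployment $d$ **covered** if $\hat\varphi_g(\hat q_g(d))$ is defined for every $g$.

**Lemma 4.** *Suppose that $\eta\le\eta(\epsilon)$ and that each batch is run at most once. The order and the anchors may be chosen adaptively. With probability at least $1-\delta$, every deployment $d$ that is ever covered satisfies*

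$$
|\hat\varphi_g(\hat q_g(d))-\pi_g\rho_g(d)|\le\epsilon\qquad\text{for all }g .
$$

*Proof.* Condition on the history at the start of a batch and apply Hoeffding's inequality. There are at most $kJ2^J$ choices of a group, a scale and an endpoint $y'$. So, with probability at least $1-\delta$, every average is within $\epsilon/(4J)$ of its conditional mean.

On this event there are four errors:

- Sampling contributes at most $\epsilon/4$.
- The bias in Lemma 3 contributes at most $JBL\eta\le\epsilon/4$.
- The truncation (6) and the rounding of $y$ to $y'$ contribute at most $5\cdot12^DL2^{-J}\le\epsilon/4$.
- Replacing $\hat q_g(d)$ by $q_g(d)$ contributes at most $L\eta\le\epsilon/4$.

If $\hat q_g(d)\le0$, only the last error occurs. □

*Proof of Theorem 1.* HGR first applies Lemma 2 with accuracy $\eta(\epsilon)$ and failure probability $\delta/2$. It then runs one batch, with parameters $(\epsilon,\delta/2)$, for every pair $(g,I)$ that has an anchor. An anchor, if one exists, can be obtained by adding a charge to the base policy that maximizes $\hat u_{gi}$.

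Every deployment is now covered, so Lemma 4 gives the stated accuracy. There are at most $k2^{J+1}\le\Gamma/\epsilon$ batches, each of $R\le\Gamma\epsilon^{-2}\log^3(2/(\epsilon\delta))$ rounds. The rounds used by Lemma 2 obey the same bound as $R$. □

Two extensions follow from the same proof.

First, every measurement is an average of bounded multiples of $Y$. After halving the sampling tolerances, Theorem 1 therefore survives any fixed perturbation of $N$ of size at most $\epsilon/(\Gamma\log(2/\epsilon))$. In particular, individual profiles may scatter slightly around their group's profile.

Second, suppose that participants leave records drawn from fixed group distributions. Multiplying $Y$ by a statistic $\psi\in[0,1]$ of the record multiplies $\varphi_g$ by the mean of $\psi$ in group $g$. Running the batches with and without $\psi$, and taking a ratio where $\varphi_g\ge\alpha$, recovers that mean.

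## Algorithm and Cumulative Cost

Running HGR and then committing to a policy gives a cost bound of order $\epsilon^{-3}+\epsilon T$, which is at best $T^{3/4}$. To do better, we use the freedom to choose anchors. Each group has only $1/s$ cells of length $s$, and by Lemma 3 an experiment at that scale costs only $O(Ls)$ more than its anchor. These two factors cancel if the anchors are nearly optimal.

Our second method, **Optimistic Headcount Refinement** (OHR), arranges this. Let $\bar l=\lceil\frac13\log_2T\rceil$ and $\delta=1/(T(\bar l+1))$. For each **level** $l=1,\dots,\bar l$, keep a separate family of batches with accuracy $\epsilon_l=\alpha2^{-l}$ and failure probability $\delta$.

At any time, let $l(d)$ be the highest level at which $d$ is covered. Let $\hat\rho_g(d)$ be that level's value of $k\hat\varphi_g(\hat q_g(d))$, clipped to $[0,1]$. If $d$ is not covered at any level, set $l(d)=0$ and $\hat\rho_g(d)=0$. Define

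$$
\hat{\mathcal L}(d)=-\frac1k\sum_g(\hat q_g(d))_+\,\hat\rho_g(d),\qquad
\hat{\mathcal H}(d)=\operatorname*{Var}_g[\hat\rho_g(d)]-\nu .
$$

OHR first applies Lemma 2 with accuracy $\eta(\epsilon_{\bar l})$ and failure probability $\delta$. It then repeatedly selects a feasible $d$ whose value is within $2^{-\bar l}$ of the infimum in

$$
\underset{d}{\text{minimize}}\quad\hat{\mathcal L}(d)-2\cdot2^{-l(d)}
\qquad\text{subject to}\qquad\hat{\mathcal H}(d)\le2^{-l(d)}. \tag{OHR}
$$

If $l(d)=\bar l$, it deploys $d$ in all remaining rounds. Otherwise it runs the missing batches needed to cover $d$ at level $l(d)+1$, with $d$ as their anchor. It stops when $T$ rounds have elapsed. The subproblem is nonconvex, as Problem 1 is, and we make no claim about the time needed to solve it.

**Theorem 2** (Cumulative Cost). *Subject to Assumptions 1 to 3, with equal shares, OHR satisfies*

$$
\mathbb E\,C_T\le\Gamma\,T^{2/3}\log^4T
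$$

*for every $\nu\ge0$ and $T\ge2$.*

*Proof.* With probability at least $1-1/T$, Lemma 2 succeeds and Lemma 4 holds at every level. The complementary event contributes at most $2$ to $\mathbb E\,C_T$, so assume the good event.

**Anchors are nearly optimal.** Since $k\alpha\le1$, we have $|\hat\rho_g(d)-\rho_g(d)|\le2^{-l(d)}$ at all times. This is trivially true when $l(d)=0$. As $\rho_g=0$ whenever $q_g\le0$, it follows that

$$
|\hat{\mathcal L}(d)-\mathcal L(d)|\le2\cdot2^{-l(d)},\qquad
|\hat{\mathcal H}(d)-\mathcal H(d)|\le2^{-l(d)} .
$$

Thus $d^\star$ is feasible for the subproblem, with value at most $\mathcal L^\star$. The selected $d$ therefore has $\mathcal L(d)\le\mathcal L^\star+4\cdot2^{-l(d)}+2^{-\bar l}$ and $\mathcal H(d)\le2\cdot2^{-l(d)}$. Hence

$$
\operatorname{cost}(d)\le7\cdot2^{-l(d)}. \tag{8}
$$

Each selection either commits or runs at least one new batch, and no batch is repeated.

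**Each scale is cheap.** Let $J_l$ and $R_l$ be the parameters (7) at level $l$. Then

$$
J_l\le\Gamma\log T,\qquad R_l\le\Gamma4^l\log^3T,\qquad 2^{J_l-l}\le40\cdot12^DL/\alpha .
$$

The anchor of a level-$l$ batch had level $l-1$ when it was selected. By (8), (3) and Lemma 3, each round of such a batch at scale $s$ costs at most $14\cdot2^{-l}+33Ls$. There are at most $k/s$ batches with this level and scale, and $s\ge2^{-J_l}$. Together they cost at most

$$
\frac ks\,R_l\,\big(14\cdot2^{-l}+33Ls\big)\le kR_l\big(14\cdot2^{J_l-l}+33L\big)\le\Gamma4^l\log^3T .
$$

**Summation.** Summing over scales and levels bounds the cost of all batches by $\Gamma4^{\bar l}\log^4T$. Learning the profiles takes at most $\Gamma4^{\bar l}\log^3T$ rounds, each of cost at most $2$. By (8), the rounds after commitment cost at most $7T2^{-\bar l}$. Finally, $T^{1/3}\le2^{\bar l}\le2T^{1/3}$. □

### Special Case: Independent Profiles

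When there are many base policies, the profiles may well be affinely independent. The constant is then polynomial.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that the matrix with columns $(1,u_g)$ has $k$-th singular value at least a known $\sigma>0$. Then Theorem 1, and for equal shares Theorem 2, hold with $\Gamma$ polynomial in $n$, $L$, $1/r$, $1/\alpha$ and $1/\sigma$.*

*Proof.* The rows of the pseudoinverse have Euclidean norm at most $1/\sigma$. They are the coefficient vectors of affine functions that satisfy Assumption 3 with $D=1$ and $S=\sqrt{n+1}/\sigma$. □

### Unknown Parameters

**Corollary 2.** *There is an algorithm, given only $n$, $\nu$ and $T$, with the following property. Fix any population of equal groups with distinct profiles, in which Assumption 1 holds for some $L$ and each group participates at a positive rate under some base policy. Then $\mathbb E\,C_T\le T^{2/3}\log^5T$ for all sufficiently large $T$.*

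*Proof.* Assumptions 1 to 3 hold for some parameters, and they remain true when $D$, $S$, $L$, $1/r$ and $1/\alpha$ increase. Run OHR with these five parameters tending to infinity so slowly that $\Gamma\le\log T$ for large $T$. Theorem 2 eventually applies. □

## Lower Bounds

We first show that labels cannot improve the exponent in Theorem 2. The construction adapts the hidden-bump argument of Kleinberg and Leighton (2003).

**Theorem 3** (Optimality of the Rate). *For every $\nu>0$ there is $\kappa>0$ such that, for all large $T$, every algorithm has $\mathbb E\,C_T\ge\kappa T^{2/3}$ on some population of two equal groups with $(n,D,S,L,r,\alpha)=(2,1,3,2,\frac12,\frac14)$. This holds even if the algorithm is told the profiles and the group of every visitor.*

*Proof.* Let $u_1=(1,\frac12)$ and $u_2=(\frac12,1)$, so that $p_g(x)=2x_g-1$ satisfies Assumption 3. In the base population, both groups have the response $f$ given by $f(q)=q$ on $[0,\frac12]$ and $f(q)=1-1/(4q)$ for $q\ge\frac12$.

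The attainable qualities include the frontier $(y,\frac32-y)$ for $y\in[\frac12,1]$, and every deployment is dominated by a frontier point. The function $qf(q)$ is nondecreasing and equals $q-\frac14$ for $q\ge\frac12$. So $\mathcal L\ge-\frac12$ everywhere, with equality on the frontier.

Let $a=\min\{\frac18,\frac12\sqrt\nu\}$ and $\beta=(a/(448T))^{1/3}$, and take $T$ large enough that $\beta\le a/32$. Choose at least $a/(8\beta)$ points $y_i\in[\frac34-a,\frac34+a]$ spaced $16\beta$ apart. In population $i$, group 1 has the response

$$
f(q)+\big(\beta-|q-y_i|/8\big)_+ .
$$

The bumps are positive on disjoint subintervals of $[\frac12,1]$, where $f'\in[\frac14,1]$. The assumptions therefore hold with the stated parameters.

In population $i$, the frontier point $y=y_i$ has $|\rho_1-\rho_2|\le2a+\beta\le2\sqrt\nu$, so it is feasible. Its loss is at most $-\frac12-\beta/4$. Every round in which $q_1$ misses bump $i$ thus costs at least $\beta/4$.

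In the base population, some bump $i$ is visited at most $8\beta T/a\le T/4$ times in expectation. Each visit contributes at most $7\beta^2$ to the Kullback–Leibler divergence of the base law of the history from its law in population $i$. Other rounds contribute nothing. The divergence is at most $56\beta^3T/a=1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality. In population $i$, the bump is then visited at most $T/2$ times in expectation. Hence $\mathbb E\,C_T\ge\beta T/8$. □

Estimating turnout to within $\beta/5$ would distinguish these populations. The exponent $3$ in Theorem 1 is therefore also optimal, even with labels.

Our last result shows that the constant cannot always be polynomial in $k$. It uses moment matching, as in lower bounds for mixture models (e.g., Wu and Yang 2020).

**Theorem 4** (Collinear Groups). *Let $k\ge3$ and $0\le\nu\le10^{-3}$. There are two populations of $k$ equal groups, with $n=2$ and $L=1$, such that for every $T\le2^{k-1}$ every algorithm without labels has $\mathbb E\,C_T\ge T/2000$ on one of them. Their profiles are pairwise $\Omega(k^{-2})$ apart, and they satisfy Assumptions 1 to 3 with $\Gamma=2^{O(k)}$.*

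On these populations, a bound of the form in Theorem 2 needs a constant $2^{\Omega(k)}$, and ours is $2^{O(k)}$.

*Proof.* Use the prediction example with

$$
\vartheta_g=\frac{(g-\frac12)\pi}k,\qquad x_g=\frac{\cos\vartheta_g}{110},\qquad \sigma_g=\cos((k-1)\vartheta_g).
$$

By discrete orthogonality of the Chebyshev polynomials $\mathsf T_j$, we have $\frac1k\sum_g\sigma_g^2=\frac12$, and $\sum_g\sigma_gp(x_g)=0$ whenever $\deg p\le k-2$.

Let $K=k-2$. Let $f$ be the distribution function of a sum of independent variables: one uniform on $[0,1]$ and $K$ uniform on $[0,1/(10K)]$. Then $f$ is $1$-Lipschitz, vanishes on $(-\infty,0]$, and equals $q-\frac1{20}$ on $[\frac1{10},1]$. Each short summand turns one derivative into a difference quotient, so $f\in C^K$ and $|f^{(K)}|\le(20K)^K$. Define

$$
\mathrm A:\ f_g=f/2;\qquad \mathrm B:\ f_g=(1+\sigma_g/2)f/2 .
$$

Assumption 2 holds with $r=\frac12$ and $\alpha=1/(20k)$. The nodes $\cos\vartheta_g$ are $\Omega(k^{-2})$ apart, and their Lagrange polynomials are

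$$
\frac1k\Big(1+2\sum_{j=1}^{k-1}\mathsf T_j(\cos\vartheta_g)\,\mathsf T_j(y)\Big).
$$

Since $\|\mathsf T_j\|_1\le3^j$, an affine change of variable gives Assumption 3 with $D=k-1$ and $S=2^{O(k)}$.

**The populations are hard to distinguish.** The numbers (4) differ between A and B by

$$
\frac1{4k}\sum_g\sigma_gf(\bar q+vx_g)\big(\tfrac12\pm x_g\big).
$$

Expand $f$ around $\bar q$ to degree $K-1$. The polynomial part, including the last factor, has degree at most $k-2$ in $x_g$ and cancels. As $|v|\le1$, the Taylor remainder is at most $(20K/110)^K/K!\le(20e/110)^K\le2^{-K}$. One observation therefore has total variation distance at most $2^{-K}/4=2^{-k}$, even if outcomes are visible. Coupling round by round, histories of length $T\le2^{k-1}$ have distance at most $1/2$.

**No deployment suits both.** In A, the deployment $\theta=(\frac12,\frac12)$, $c=0$ has variance zero and loss $-0.1125$. If $\bar q\le0.4$, all qualities are at most $0.41$, so the loss in A is at least $-0.074$. Such a deployment costs more than $0.03$ in A.

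If $\bar q>0.4$, then $f(\bar q)\ge0.35$. The rates in B are within $0.75/110$ of $(1+\sigma_g/2)f(\bar q)/2$. Their standard deviation is therefore at least

$$
\frac{0.35}{4\sqrt2}-\frac{0.75}{110}>0.055 .
$$

The variance exceeds $0.003$, so the deployment costs at least $0.002$ in B.

In every round, $\Pr_{\mathrm A}(\bar q\le0.4)+\Pr_{\mathrm B}(\bar q>0.4)\ge1/2$. The two expected cumulative costs thus sum to at least $T/1000$. □

## Conclusion

When distinct groups respond to their own losses, the way the headcount reacts to policy changes and a flat charge determines each group's losses and turnout. Under Assumptions 1 to 3, and with equal shares, this is enough to compete with the globally optimal fair policy at the minimax rate available with labels, up to logarithms. The lack of labels appears in the constant, which is polynomial for well-conditioned profiles and can be exponential for collinear ones. It remains open whether the same rate is attainable when responses have memory, and which response curves allow the firm to do without the charge.

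## Ethical Statement

Our guarantees bound cumulative harm. Individual experimental rounds can be unfair, and they deliberately degrade the service, sometimes enough to turn everyone away. We assume that such rounds have no lasting effect, that the charge has the same value for all groups, and that people respond to their group's average quality. Real populations may violate each of these assumptions. The groups we recover are defined by behavior and need not coincide with protected classes. Our constants are not optimized, and we report no experiments.

Theorem 1 also bears on privacy. A firm that collects no demographic data may still learn which segments exist, how well each is served, and how much each will tolerate. The same measurements that permit an audit could be used to exploit those segments.

## References

Allen, R.; and Rehbeck, J. 2020. Identification of Random Coefficient Latent Utility Models. arXiv:2003.00276.

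Anandkumar, A.; Hsu, D.; and Kakade, S. M. 2012. A Method of Moments for Mixture Models and Hidden Markov Models. In *Conference on Learning Theory*.

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time Analysis of the Multiarmed Bandit Problem. *Machine Learning*, 47.

Dai, J.; Haghtalab, N.; and Zhao, E. 2024. Learning With Multi-Group Guarantees For Clusterable Subpopulations. arXiv:2410.14588.

Dean, S.; Curmei, M.; Ratliff, L. J.; Morgenstern, J.; and Fazel, M. 2022. Emergent Specialization from Participation Dynamics and Multi-learner Retraining. arXiv:2206.02667.

Duchi, J.; Hashimoto, T.; and Namkoong, H. 2020. Distributionally Robust Losses for Latent Covariate Mixtures. arXiv:2007.13982.

Fox, J. T.; Kim, K.; Ryan, S. P.; and Bajari, P. 2012. The Random Coefficients Logit Model Is Identified. *Journal of Econometrics*, 166(2).

Gaillac, C.; and Gautier, E. 2021. Nonparametric Classes for Identification in Random Coefficients Models when Regressors Have Limited Variation. arXiv:2105.11720.

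Gautier, E.; and Kitamura, Y. 2013. Nonparametric Estimation in Random Coefficients Binary Choice Models. *Econometrica*, 81(2).

Hashimoto, T.; Srivastava, M.; Namkoong, H.; and Liang, P. 2018. Fairness Without Demographics in Repeated Loss Minimization. In *International Conference on Machine Learning*.

Ichimura, H.; and Thompson, T. S. 1998. Maximum Likelihood Estimation of a Binary Choice Model with Random Coefficients of Unknown Distribution. *Journal of Econometrics*, 86(2).

Jagadeesan, M.; Zrnic, T.; and Mendler-Dünner, C. 2022. Regret Minimization with Performative Feedback. In *International Conference on Machine Learning*.

Kallus, N.; Mao, X.; and Zhou, A. 2022. Assessing Algorithmic Fairness with Unobserved Protected Class Using Data Combination. *Management Science*, 68(3).

Kleinberg, R.; and Leighton, T. 2003. The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. In *Symposium on Foundations of Computer Science*.

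Liu, A. 2025. Provably Extracting the Features from a General Superposition. arXiv:2512.15987.

Olson, T.; and DeStefano, J. 1994. Wavelet Localization of the Radon Transform. *IEEE Transactions on Signal Processing*, 42(8).

Perdomo, J. C.; Zrnic, T.; Mendler-Dünner, C.; and Hardt, M. 2020. Performative Prediction. In *International Conference on Machine Learning*.

Raab, R.; Boczar, R.; Fazel, M.; and Liu, Y. 2024. Fair Participation via Sequential Policies. In *AAAI Conference on Artificial Intelligence*.

Rychkov, V. S. 1999. On Restrictions and Extensions of the Besov and Triebel–Lizorkin Spaces with Respect to Lipschitz Domains. *Journal of the London Mathematical Society*, 60(1).

Strichartz, R. S. 1982. Radon Inversion: Variations on a Theme. *American Mathematical Monthly*, 89(6).

Wu, Y.; and Yang, P. 2020. Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments. *Annals of Statistics*, 48(4).

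Yan, W.; and Cao, X. 2023. Zero-Regret Performative Prediction Under Inequality Constraints. In *Advances in Neural Information Processing Systems*.

Yin, T.; Raab, R.; Liu, M.; and Liu, Y. 2023. Long-Term Fairness with Unknown Dynamics. arXiv:2304.09362.

Zhang, X.; Khalili, M. M.; Tekin, C.; and Liu, M. 2019. Group Retention when Using Machine Learning in Sequential Decision Making: The Interplay between User Dynamics and Fairness. In *Advances in Neural Information Processing Systems*.
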